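# Optimal Sample Complexity of Data Augmentation Consistency under Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) bound the error of data augmentation consistency (DAC) regularization in terms of the numbers of labeled and unlabeled samples and the expansion factor $c$ of the augmentations. We determine the best possible bound of this kind for VC classes. Let $D$ be the dimension of the problem and $\gamma=\min\{c-1,1\}$. Every learner with error $\epsilon$ needs either $\Omega(D/\epsilon)$ labels or $\Omega\big(D\log(e/\gamma)/(\gamma\epsilon)\big)$ unlabeled samples. When no class is very rare, a vote of three consistent classifiers matches the second bound up to a universal constant, with a number of labels independent of $D$. Risk minimization under the DAC constraint has no such guarantee: we give a counterexample to the bound claimed for it. Finally, a construction from algebraic expanders shows that a rare class can force an extra factor $\log\log(1/\epsilon)$ on every learner.

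## 1 Introduction

Consistency regularization asks a classifier to agree with itself across the augmentations of an input. This requires no label, so unlabeled data can do some of the work of labeled data. The usual explanation is *expansion*: if augmentations connect each class well, then a classifier that is rarely inconsistent is nearly constant on each class [2].

Yang et al. [1, Theorem 4] turn this into a trade-off between the two kinds of data. They keep the networks that are consistent, with a margin, on $M$ unlabeled samples, and among these they minimize the error on $N$ labeled samples. For $K$ classes and constant confidence, their bound reads

$$
\operatorname{err}(\hat h^{dac})\lesssim\sqrt{\frac{K\log K}{N}+\frac{K\mu}{\gamma}},\qquad \gamma=\min\{c-1,1\},\tag{1}
$$

where $\mu$ is the largest probability of inconsistency among the retained networks. They conclude that the number of labels is decoupled from the complexity of the model. We ask how far such a bound can be improved:

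<p align="center"><i>Under expansion, how many labels is one unlabeled sample worth?</i></p>

In the worst case, and when no class is very rare, the answer is $\Theta(\gamma/\log(e/\gamma))$. Our **main contributions** are:

- **A lower bound for all learners.** The factor $1/\gamma$ is unavoidable, and so is a further $\log(e/\gamma)$. Raising $c$ beyond $2$ does not improve the asymptotic rate.
- **A matching learner.** Voting removes the $\log(1/\epsilon)$ of uniform convergence and leaves exactly $\log(e/\gamma)$. For balanced classes, $O(K\log(1/\epsilon))$ labels suffice.
- **A counterexample to decoupling for DAC.** Bound (1) fails for some minimizers, even among linear classifiers.
- **An obstruction from rare classes.** Without a lower bound on class masses, the unlabeled sample complexity is not $O(D/\epsilon)$, even for a fixed $c$.

## 2 Related Work

**Expansion and consistency.** Expansion entered semi-supervised learning through co-training [4]. Wei et al. [2] and Cai et al. [3] developed it for augmentations and proved upper bounds for neural networks. Our Lemma 1 is a variant of their arguments, and [2] also assumes a minimum class mass. Small label complexities on augmentation graphs appear in [6, 8] and, transductively, in [7]. Lower bounds are known for Gaussian mixtures [9] and for supervised learning with group invariances [10]. We know of no earlier matching bounds under expansion.

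Balcan and Blum [5] observed that choosing representatives before reading the labels can beat minimizing over all compatible hypotheses. Example 1 exhibits this phenomenon for DAC.

**Optimal PAC learning.** Following Simon [11], Hanneke [12] removed the logarithm from the supervised rate. A majority of three empirical risk minimizers suffices, both in expectation [13] and with high probability [14]. We borrow from [13] the three independent batches and the use of level sets of the pointwise error probability. The new difficulty is that unlabeled data test only the boundary of an error set. Coupon-collector arguments give the classical lower bounds for particular minimizers [15]. Our version applies to every learner.

## 3 Problem Setup and Expansion-based Augmentations

A *problem* consists of a domain $\mathcal X$, augmentation sets $\mathcal A(x)\ni x$, and a class $\mathcal H\subseteq[K]^{\mathcal X}$. Outside Example 1 we take $\mathcal X$ countable, to avoid questions of measurability. Write

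$$
B_h=\{x: h\text{ is not constant on }\mathcal A(x)\},\qquad
\operatorname{NB}(S)=\{x':\mathcal A(x')\cap\mathcal A(x)\ne\emptyset\text{ for some }x\in S\}.
$$

The problem has *dimension at most $D$* if the sets $B_h$ and the graphs $\{(x,h(x)):x\in\mathcal X\}$, for $h\in\mathcal H$, each form a class of VC dimension at most $D$. For binary classifiers with $\alpha$ augmentations per input, Sauer's lemma gives $D=O(\operatorname{VC}(\mathcal H)\log(\alpha+2))$.

**Definition 1 (Expanding instance).** An *instance* is a distribution $P$ and a target $h^*\in\mathcal H$ with $P(B_{h^*})=0$, such that every class-conditional distribution $P_k$ satisfies

$$
P_k(\operatorname{NB}(S))\ge\min\{cP_k(S),1\}\quad\text{whenever }P_k(S)\le 1/2.
$$

In particular, $P_k(\operatorname{NB}(S)\setminus S)\ge\gamma P_k(S)$ for such $S$. This is the definition in [2]. It is written in [1] with unconditional probabilities, which we read as conditional, since otherwise the smallest class violates it.

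A learner knows the problem and receives $N$ labeled and $M$ unlabeled independent samples. It may output any classifier $\hat h$. Its *risk* is the expectation of $\operatorname{err}(\hat h)=P(\hat h\neq h^*)$. Throughout, $C$ and the constants hidden in $\lesssim$ are universal.

Yang et al. require invariance at every input. Our instances meet that requirement once $\mathcal A$ is reset on the null set $B_{h^*}$. (Their condition $\mathcal A(x)\neq\{x\}$ is met by adding null copies of points.) Our lower bounds therefore hold in their model for all learners that, like DAC, consult $\mathcal A$ only at points drawn from $P$.

## 4 Classes with a Minimum Mass

**Theorem 1 (Informal result on optimal sample complexity, formally in Theorems 3 and 4).** *Let $D\ge K\ge2$, let every class have mass at least $\rho$, where $\rho\le1/(2K)$, and let $\epsilon\le\min\{\rho^2,1/(Cc^2)\}$. Up to universal constants, risk $\epsilon$ is attainable on all problems of dimension at most $D$ if and only if*

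$$
N\gtrsim\frac D\epsilon\qquad\text{or}\qquad
\left(M\gtrsim\frac{D\log(e/\gamma)}{\gamma\epsilon}\ \text{ and }\ N\gtrsim\frac{\log(1/\epsilon)}{\rho}\right).
$$

*Necessity of the last condition on $N$ is claimed only for $K\geq3$.*

The first alternative is the supervised rate [13]. Thus, in noiseless classification, expansion without unlabeled data gives no worst-case gain. For comparison with the second, inserting the VC bound on $\mu$ into (1) asks for $K\log K/\epsilon^2$ labels and $\tilde O(KD/(\gamma\epsilon^2))$ unlabeled samples.

**Remark 1 (Why the logarithm survives).** Expansion allows a region to be attached to its class by a path of about $1/\gamma$ light links. The true class boundary is a link that is never sampled. An accidental gap at the other end of the region looks the same, so the learner must collect essentially all the links.

The second alternative is achieved by the following learner, which needs none of $c,\rho,D$.

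1. Split the unlabeled data into three batches of size $m=\lfloor M/3\rfloor$.
2. For each batch $Z$, with empirical measure $\hat P$, let $V=\{h\in\mathcal H:B_h\cap Z=\emptyset\}$. Breaking ties by a fixed rule, choose the member of $V$ from which all others are best predicted:

$$
\hat h\in\arg\min_{h'\in V}\ \max_{h\in V}\ \min_{g:[K]\to[K]}\hat P(h\ne g\circ h').\tag{2}
$$

3. Rename each value of each $\hat h$ by the most frequent label among the labeled samples on which $\hat h$ takes that value.
4. Output the majority vote of the three renamed classifiers.

Here labels only name the cells of a partition that is already fixed. Letting them select the partition can fail.

**Example 1 (DAC does not decouple).** Let $(s,t,k)$ be uniform on $[0,1]^2\times\{1,2\}$, with label $k$ and augmentation set $\{(s,t,k),(s,s,k),(t,t,k)\}$. Put $u=(s+t)/2$, and use linear classifiers on

$$
x=(s,\ \mathbf 1\{k=1\},\ 1,u,\dots,u^{6N}).
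$$

Suppose a subset $S$ of a class has $P_k(S)\le1/2$ and projections of measures $a$ and $b$. Then

$$
P_k(\operatorname{NB}(S))\ge a+b-ab\ge2\sqrt{P_k(S)}-P_k(S)\ge\tfrac32P_k(S),
$$

so we may take $c=3/2$. The sets $B_h$ have VC dimension $O(N)$. For $M\ge N^3$, Fact 1 (Appendix D) gives $\mu\lesssim 1/N$ with probability tending to one. The right side of (1) is then $O(N^{-1/2})$.

Let $u_1,\dots,u_{3N}$ be the values of $u$ on the augmentation sets of the labeled points. For $0<\eta<1$, predict label $2$ exactly when

$$
\eta-\prod_j(u-u_j)^2-\mathbf 1\{k=1\}>0.
$$

This linear classifier is correct on the labeled points and their augmentations. Almost surely, for small $\eta$, its score is negative on the augmentation sets of all unlabeled points. Scaling the weights meets any margin requirement, so it is a DAC minimizer. Its error tends to $1/2$ as $\eta\to0$.

The example concerns a badly chosen minimizer, but the uniform convergence argument in [1] would cover every minimizer. That argument counts labelings as though the set where $h$ departs from its class-wise majority were the same for all $h$.

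## 5 Beyond a Minimum Class Mass

With no assumption on class masses, one batch and rule (2) give risk

$$
O\!\left(\frac KN+\frac{D\log(eKM/D)}{\gamma M}\right)\qquad(M\ge D\ge K),\tag{3}
$$

as shown in Appendix B. Supervised learning suggests that a better learner could always remove the growth of this logarithm with $M$. Here no learner can.

**Theorem 2 (Rare classes).** *Let $K=2$, $1<c\le4/3$, $\epsilon\le1/C$ and $D\ge C\log(1/\epsilon)$. There is a finite problem of dimension at most $D$, with $|\mathcal A(x)|\le3$, such that every learner with*

$$
N\le\frac{D}{C\epsilon\log(1/\epsilon)}\qquad\text{and}\qquad M\le\frac{D\log\log(1/\epsilon)}{C\gamma\epsilon}
$$

*has risk greater than $\epsilon$ on some instance.*

The proof (Appendix C) hides a class of mass $\Theta(\epsilon)$ among $\exp(\Omega(D\log\log(1/\epsilon)))$ nearly disjoint candidates. Each candidate must be an expander with a small boundary, while the whole family has dimension at most $D$. We build the candidates from $\mathrm{SL}_3(\mathbb F_{2^n})$.

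## 6 Conclusion

We determined the sample complexity of learning under expansion up to universal constants, provided the target error is small compared with the class masses. For binary problems with a rare class and a fixed $c\le4/3$, we show only that the extra factor lies between $\log\log(1/\epsilon)$ and $\log(1/\epsilon)$. Our bounds concern expected error and VC dimension. They do not address computation or norm-based complexity measures.

## Appendix A: Lower Bound

**Theorem 3 (Formal lower bound).** *Let $c>1$, $K\geq2$, $D\ge2$ and $\rho\le1/(2K)$. For all $N,M$ there is a finite problem of dimension at most $D$, with $|\mathcal A(x)|\le3$, such that every learner has risk*

$$
\gtrsim\min\left\{\frac1{c^2},\ \frac DN,\ \frac{D\log(e/\gamma)}{\gamma M}\right\}
$$

*on some instance with all class masses at least $\rho$. For $K\ge3$, there is also such a problem forcing risk at least $\rho(1-2\rho)^N$.*

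**Graph problems.** Given a multigraph, let $\mathcal X$ consist of its vertices and edges. Set $\mathcal A(v)=\{v\}$ for a vertex, and let the augmentation set of an edge be the edge with its endpoints. A labeling of the vertices extends to each edge through a designated first endpoint. Then $B_h$ is the set of *cut* edges, whose endpoints have different labels. Two points are neighbors when they share a vertex. When checking expansion for a class, we may assume that $S$ lies in its support.

*Proof of Theorem 3.* For the last claim, take $K$ isolated vertices with distinct labels. Give two of them mass $\rho$ each, and swap their labels with probability $1/2$. The others share the remaining mass equally. With probability $(1-2\rho)^N$ neither of the two is labeled, and then the expected error is at least $\rho$.

For the main claim, classes $3,\dots,K$ are isolated vertices of mass $\rho$. Two *hubs* $z_1,z_2$ always have labels $1,2$. Between them we place gadgets whose total mass is at most $1/(16c)$ and does not depend on the target. Cut edges and gadget vertices have mass zero. The hubs share the remaining mass equally, so each has mass greater than $\rho+1/8$.

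In classes $1$ and $2$, the complement of the hub therefore has conditional mass less than $1/(2c)$. A set $S$ with $P_k(S)\le1/2$ omits the hub, and it expands by a factor $c$ if $\operatorname{NB}(S)$ contains the hub. Only the other sets need checking.

**Case 1: $\gamma\le1/3300$.** Let $L=\lfloor1/(3\gamma)\rfloor\ge1100$. Join the hubs by $D$ internally disjoint paths of $3L$ edges. A hypothesis cuts one edge of each path. A shattered set contains at most one point from each path, so the dimension is at most $D$. Each uncut edge has mass

$$
a=\min\left\{\frac1{96LD},\ \frac1{12LN},\ \frac{\log L}{4M}\right\}.
$$

On each path that $S$ meets, take the edge of $S$ nearest its hub. The next edge toward the hub lies in the same class and in $\operatorname{NB}(S)\setminus S$. These edges have total mass at least $P(S)/(3L)\ge\gamma P(S)$, so expansion holds.

Choose the cuts independently, each uniform among the first $L$ and last $L$ edges of its path. Fix a path, and let $U_1,U_2$ count the edges in these two thirds that the unlabeled sample misses. Suppose no labeled sample falls on the path. The likelihood is then equal for all unseen positions of the cut and zero for the others. The two thirds give opposite labels to the $L$ middle edges. Hence the posterior expected error on those edges is at least

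$$
La\,\frac{\min\{U_1,U_2\}}{U_1+U_2}.
$$

Let $\nu=(L-1)(1-a)^M\ge(L-1)/\sqrt L\ge32$. Given the cuts, the number of unseen *uncut* edges in either third has mean in $[\nu,2\nu]$. Its variance is at most its mean, because the indicators are negatively correlated. By Chebyshev's inequality, both numbers lie in $[\nu/2,3\nu]$ with probability at least $3/4$. The labeled sample misses the path with probability at least $1-3LaN\ge3/4$.

On both events, the ratio above is at least $(\nu/2)/(6\nu+1)\ge1/13$. Summing over paths, the average risk is at least $DLa/26$. This proves the claim, since $L\log L\gtrsim\log(e/\gamma)/\gamma$.

**Case 2: $\gamma>1/3300$.** Now $\log(e/\gamma)/\gamma\lesssim1$. Let $L=\lceil c\rceil$ and take $\lfloor D/2\rfloor$ gadgets. Each is a complete bipartite graph on $u_1,\dots,u_L$ and $v_1,\dots,v_L$, together with *spokes* $z_1u_i$ and $z_2v_j$. A hypothesis labels the $u_i$ by $1$ and the $v_j$ by $2$, and then flips one vertex in each gadget.

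Within a gadget, the cut sets are the symmetric differences of a fixed set with the stars of the vertices. An edge lies in at most two stars, so no three edges are shattered. The labelings shatter at most one point per gadget. Hence the dimension is at most $D$.

Give uncut bipartite edges mass $a$ and uncut spokes mass $ca$, where

$$
La=\min\left\{\frac1{24c^2D},\ \frac1{4(N+M)}\right\}.
$$

The total is at most $(D/2)\cdot3cLa\le1/(16c)$. If $\operatorname{NB}(S)$ omits the hub, then $S$ consists of bipartite edges. Their unflipped endpoints are distinct, and each has a spoke of mass $ca$ in the same class. So expansion holds.

Choose the flips independently and uniformly. Fix an edge $u_iv_j$ and the flips in the other gadgets. Flipping $u_i$ and flipping $v_j$ both give this edge mass $a$, with opposite labels. The two laws of a labeled sample differ in total variation by at most $La+ca\le2La$. The two laws of the whole data set therefore differ by at most $1/2$, and the two error probabilities at this edge sum to at least $1/2$. The average risk is at least

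$$
\lfloor D/2\rfloor\cdot L^2\cdot\frac1{2L}\cdot\frac a2\gtrsim\min\left\{\frac1{c^2},\frac D{N+M}\right\}.\qquad\blacksquare
$$

## Appendix B: Upper Bounds

**Theorem 4 (Formal upper bound).** *Let $D\ge K$, let all class masses be at least $\rho$, and let $\epsilon\le1/e$ satisfy $\epsilon\log(1/\epsilon)\le\rho$. On any problem of dimension at most $D$, the learner of Section 4 has risk at most $\epsilon$ whenever*

$$
M\ge\frac{CD\log(e/\gamma)}{\gamma\epsilon}\qquad\text{and}\qquad N\ge\frac{C\log(1/\epsilon)}\rho.
$$

*Alternatively, $N\ge CD/\epsilon$ suffices for a supervised learner.*

We first show that a consistent classifier can do little more than merge classes. We then show that rule (2) prevents merging.

**Lemma 1.** *For every $h$ there is $g:[K]\to[K]$ with $P(h\ne g\circ h^*)\le4P(B_h)/\gamma$.*

*Proof.* Fix a class $k$. Put $\beta=P_k(B_h)$ and $R_y=\{h^*=k,\ h=y\}\setminus B_h$. Neighbors outside $B_h$ have the same value of $h$. So for any union $S$ of sets $R_y$ we have $P_k(\operatorname{NB}(S)\setminus S)\le\beta$. If also $P_k(S)\le1/2$, then $P_k(S)\le\beta/\gamma$.

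Let $g(k)$ index the heaviest $R_y$. If the others have total conditional mass at most $1/2$, then $P_k(h\ne g(k))\le\beta+\beta/\gamma$. Otherwise, since each of them has mass at most $1/2$, some union of them has mass in $[1/4,1/2]$. In that case $4\beta/\gamma\ge1$. Either way $P_k(h\ne g(k))\le4\beta/\gamma$. Average over $k$. ∎

**Lemma 2.** *Let $m\ge D\ge K$. With probability at least $1-D/m$, the classifier in (2) satisfies, for some permutation $\pi$,*

$$
P\big(\{\hat h\ne\pi\circ h^*\}\cup B_{\hat h}\big)\le\epsilon_1:=\frac{CD\log(eKm/D)}{\gamma m}.
$$

*Proof.* Apply Fact 1 with $\delta=D/m$ to the sets $B_h$ and $\{h\ne g\circ h^*\}$. These form $K^K+1$ classes of VC dimension at most $D$, so $\eta\lesssim D\log(eKm/D)/m$.

Every $h\in V$ has $P(B_h)\le\eta$. By Lemma 1 and Fact 1, it has a map $g_h$ with $\hat P(h\ne g_h\circ h^*)\le\eta':=9\eta/\gamma$. Thus $h^*$, which almost surely lies in $V$, has objective at most $\eta'$ in (2). So does $\hat h$, and hence $\hat P(h^*\ne g'\circ\hat h)\le\eta'$ for some $g'$.

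On all but a $2\eta'$ fraction of the batch, both $\hat h=g_{\hat h}\circ h^*$ and $h^*=g'\circ g_{\hat h}\circ h^*$. So $g_{\hat h}$ is injective on the true labels occurring there. Extend this restriction to a permutation $\pi$. Fact 1 gives $P(\hat h\ne\pi\circ h^*)\le4\eta'+\eta$. ∎

*Proof of (3).* Use one batch of size $M$, and name each cell of $\hat h$ after its first labeled sample. Work on the event of Lemma 2. Suppose a cell has mass $r$, and $\hat h\ne\pi\circ h^*$ on a fraction $\theta$ of it. Its expected contribution to the error is at most $2r\theta+r(1-r)^N$. Summing over cells and adding the failure probability gives $2\epsilon_1+K/N+D/M$. ∎

*Proof of Theorem 4.* The supervised claim follows from Fact 2(b), applied to the error sets $\{h\ne h^*\}$. Indeed, a vote of three errs only where at least two voters err.

For the main claim, $K\le1/\rho\le1/\epsilon$ and $\epsilon_1$ decreases in $m$. At $m=C'D\log(e/\gamma)/(\gamma\epsilon)$ we have

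$$
\epsilon_1\lesssim\frac{\log(eC')}{C'}\,\epsilon\log(1/\epsilon).
$$

So $\epsilon_1\le\rho/10$ once the constant in the theorem is large.

Call batch $i$ *good* if the conclusion of Lemma 2 holds for it. For a good batch, put

$$
\tilde h_i=\pi_i^{-1}\circ\hat h_i,\qquad B_i=B_{\hat h_i},\qquad E_i=\{\tilde h_i\ne h^*\}\cup B_i.
$$

For any other batch, put $B_i=E_i=\emptyset$. The pairs $(B_i,E_i)$ are i.i.d., and $P(E_i)\le\rho/10$.

**Naming the cells.** Fix a good batch and let class $k$ have mass $p_k$. The cell $\{\tilde h_i=k\}$ contains mass $a\ge0.9p_k$ from class $k$ and mass $b\le0.1p_k$ from other classes. By Chernoff's bound, it is misnamed with probability at most

$$
\big(1-(\sqrt a-\sqrt b)^2\big)^N\le e^{-0.4\rho N}.
$$

With $I=\mathbb E\,P(E_1\cap E_2)$, the risk of the vote is therefore at most

$$
3D/m+3e^{-0.4\rho N}+3I.\tag{4}
$$

**Expanding the common error.** Let $W=(E_1\setminus B_1)\cap(E_2\setminus B_2)$. Suppose $x\in W$, and let $x'$ be a neighbor in the same class. For $i=1,2$, either $x'\in B_i$ or $\tilde h_i(x')=\tilde h_i(x)\ne h^*(x')$. Hence $x'\in E_1\cap E_2$. Since $P_k(W)\le1/10$, expansion in each class gives

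$$
\gamma P(W)\le P\big((E_1\cap E_2)\setminus W\big)\le P(B_1\cap E_2)+P(B_2\cap E_1).
$$

By symmetry, $I\le(4/\gamma)\,\mathbb E\,P(B_1\cap E_2)$.

**Bounding $I$ in terms of itself.** Let $\varphi(x)=\Pr[x\in E_1]$. Independence gives $I=\int\varphi^2\,dP$, so $P(\varphi>t)\le I/t^2$. By independence and Fact 2(a),

$$
\mathbb E\,P(B_1\cap E_2)=\int_0^1\mathbb E\,P(B_1\cap\{\varphi>t\})\,dt
\lesssim\frac Dm\int_0^1\log\Big(e+\frac{mI}{Dt^2}\Big)dt
\lesssim\frac Dm\log\Big(e+\frac{mI}D\Big).
$$

Thus $u=mI/D$ satisfies $u\le(C/\gamma)\log(e+u)$, which forces $u\lesssim\log(e/\gamma)/\gamma$. Substituting into (4) completes the proof. ∎

## Appendix C: Rare Classes

Let $2\le j\le n$. Fix an irreducible $\Phi\in\mathbb F_2[T]$ of degree $n$, and put $F=\mathbb F_2[T]/(\Phi)$. Represent $y\in F$ by a polynomial of degree less than $n$. Expand $y/\Phi=\sum_{i\ge1}y_iT^{-i}$ and define $\psi(y)=(y_1,\dots,y_j)$.

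The map $\psi$ is $\mathbb F_2$-linear and onto. Its kernel consists of the polynomials of degree less than $n-j$. If $\deg u\le\ell$, then $\psi(uy)$ is determined by $y_1,\dots,y_{j+\ell}$. We apply $\psi$ to vectors coordinatewise.

The gain in Theorem 2 comes from the next lemma, which beats the trivial bound $3n$ by a factor of order $\log j$.

**Lemma 3.** *The sets $\{(a,b)\in F^3\times\mathbb F_2^j:\psi(a\cdot w)=b\}$, for $w\in F^3$, have VC dimension $O(n/\log j)$.*

*Proof.* Suppose $(a_1,b_1),\dots,(a_r,b_r)$ are shattered. Let $w_i$ be the difference between a vector satisfying all $r$ conditions and one satisfying all but the $i$th. The polynomial matrix $Y_{il}=a_l\cdot w_i$ has rank at most $3$ modulo $\Phi$, and

$$
\deg Y_{il}<n-j\le\deg Y_{ii}<n\qquad(l\ne i).
$$

Put $L=\lfloor\frac14\log_2j\rfloor$. Call $i$ *special* if there are polynomials $u\ne0$ and $v$ with

$$
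\deg u\le L,\qquad\deg(uY_{ii}-v\Phi)<n-j+L.
$$

Necessarily $\deg v<\deg u$.

Suppose $\sum_iu_iw_i=0$, where the sum is over nonspecial indices and $\deg u_i\le L$. Take the product with $a_l$ for a nonspecial $l$. It shows that $u_lY_{ll}$ is congruent modulo $\Phi$ to a polynomial of degree less than $n-j+L$, so $u_l=0$. Thus the vectors $T^sw_i$, for $0\le s\le L$ and $i$ nonspecial, are independent over $\mathbb F_2$. There are at most $3n/(L+1)$ nonspecial indices.

Group the special indices by a witnessing pair $(u,v)$. There are at most $2\cdot4^L\le2\sqrt j$ groups. Fix one of size $r'$, with principal submatrix $Y'$, and let $E=uY'-v\Phi\,\mathrm{Id}$. All entries of $E$ have degree less than $n-j+L$.

We claim that $\det E\ne0$. If $v=0$, the diagonal term of $\det Y'$ has strictly larger degree than every other term. If $v\ne0$ and $\det E=0$, then $v\Phi/u$ is a root of the monic characteristic polynomial of $Y'$, and so lies in $\mathbb F_2[T]$. Since $\Phi$ is irreducible of degree greater than $L$, this gives $u\mid v$. That contradicts $\deg v<\deg u$.

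The matrix $E$ has rank at most $3$ modulo $\Phi$. If $r'>3$, its Smith normal form shows that $\Phi^{r'-3}$ divides $\det E$. Hence $n(r'-3)\le r'(n-j+L)$, and $r'\le6n/j$. This bound also holds when $r'\le3$. Altogether,

$$
r\le\frac{3n}{L+1}+\frac{12n}{\sqrt j}\lesssim\frac n{\log j}.\qquad\blacksquare
$$

*Proof of Theorem 2.* Let $n=tj$ and $q=8^j$, with integers $t,j$ chosen at the end. The group $\mathrm{EL}_3(\mathbb F_2[T])$ maps onto $G=\mathrm{SL}_3(F)$. Take the multiset $\Sigma$ of Fact 3. Let $\ell$ bound the degrees of its entries, and set $\Lambda=8^\ell$. This is a universal constant.

**The graph.** We use a graph problem as in Appendix A. The vertices are the pairs $(g,b)\in G\times\mathbb F_2^{3j}$ and one hub. A spoke joins the hub to every other vertex. For $s\in\Sigma$, let

$$
\Gamma_s=\{(\psi(y),\psi(sy)):y\in F^3\}.
$$

For each $g\in G$, $s\in\Sigma$ and $(b,b')\in\Gamma_s$, add an edge, called a *link*, from $(g,b)$ to $(sg,b')$. The linear space $\Gamma_s$ has size at most $\Lambda q$ and projects onto both factors. So each $b$ and each $b'$ occurs in at most $\Lambda$ of its pairs.

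For $w\in F^3$, the hypothesis $h_w$ gives label $1$ to

$$
S_w=\{(g,\psi(gw)):g\in G\}
$$

and label $2$ to all other vertices. For each $(g,s)$, exactly one link lies inside $S_w$ and at most $2\Lambda$ are cut. Thus $S_w$ spans a copy of the Cayley graph of $G$.

A vertex label is a Boolean function of three conditions from Lemma 3, and being cut is a Boolean function of at most six. By Sauer's lemma, the dimension is at most $C_1n/\log j$ for a universal $C_1$.

**The distributions.** Give each non-hub vertex, link and spoke the respective weights

$$
\frac{1-2\gamma}{|G|},\qquad\frac{2\gamma}{|G||\Sigma|},\qquad\frac{\gamma\Lambda}{|G|}.
$$

These sum to at most $\frac43\Lambda q$. Give the hub the weight that brings the total to $4\Lambda q$, and normalize to obtain a distribution $Q$. Let $P_w$ be $Q$ conditioned on avoiding $B_{h_w}$.

The cut edges have weight at most $5\gamma\Lambda$, and the uncut part of class $1$ has weight exactly $1$. Hence

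$$
\mathrm{KL}(P_w\|Q)=-\log\big(1-Q(B_{h_w})\big)\le\frac{2\gamma}q,\qquad P_w(h_w=1)\le\frac1q.\tag{5}
$$

**Expansion.** Let $S$ lie in the support of one class, with conditional mass at most $1/2$. Let $W$ consist of the vertices in $S$ and the endpoints of the edges in $S$. Put $v=|W|/|G|$.

In class $1$, the weight of $S$ is at most $v$, and its neighborhood in the class has weight at least $v$. This suffices if $v\ge2/3$. Otherwise, by the spectral gap, the fraction of Cayley links with exactly one endpoint in $W$ is at least $2\cdot\frac34v(1-v)\ge v/2$. These links lie in $\operatorname{NB}(S)\setminus S$ and have weight at least $\gamma v$.

In class $2$, the hub carries more than half the weight, so it is not in $S$. If $S$ contains a spoke, the hub supplies the required expansion. Otherwise, charging each link to its first endpoint shows that $S$ has weight at most $\Lambda v$. The spokes to $W$ are uncut, lie in $\operatorname{NB}(S)\setminus S$, and have weight $\gamma\Lambda v$.

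**Information.** Let $w\ne w'$. For uniform $g$, the vector $g(w-w')$ is uniform among nonzero vectors. So $\psi(gw)=\psi(gw')$ with probability at most $1/q$, and

$$
Q(S_w\triangle S_{w'})\ge\frac{2(1-2\gamma)(1-1/q)}{4\Lambda q}\ge\frac1{8\Lambda q}.
$$

Since $P_w\ge Q$ on vertices, a classifier with error below $1/(16\Lambda q)$ identifies $w$.

Draw $w$ uniformly from its $q^t$ values. By (5), each input carries at most $2\gamma/q$ nats about $w$, and each label has entropy at most $2\log q/q$. The samples are independent given $w$, so the mutual information between $w$ and the data is at most

$$
\frac{2\gamma M}q+\frac{3N\log q}q.
$$

If $N\le tq/12$ and $M\le tq\log q/(8\gamma)$, this is at most $\frac12t\log q$. By Fano's inequality, identification fails with probability at least $1/6$. The average risk is then at least $1/(96\Lambda q)$.

Finally, take the largest $j$ with $96\Lambda8^j<1/\epsilon$, and set $t=\lfloor D\log j/(C_1j)\rfloor$. The hypotheses ensure that $j\ge2$ and $t\ge1$. The dimension is at most $D$, while $q\asymp1/\epsilon$ and $j\asymp\log(1/\epsilon)$. Therefore

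$$
tq\gtrsim\frac D{\epsilon\log(1/\epsilon)},\qquad\frac{tq\log q}\gamma\gtrsim\frac{D\log\log(1/\epsilon)}{\gamma\epsilon},
$$

and the theorem follows. ∎

## Appendix D: Technical Facts

We use the following published results.

**Fact 1 (Relative deviations; [16, Theorem 5.1] with Sauer's lemma).** Let $\mathcal C$ be a union of $J$ classes of VC dimension at most $D$. Let $\hat P$ be the empirical measure of $m\ge D$ samples from $P$. With probability at least $1-\delta$, every $S\in\mathcal C$ satisfies $P(S)\le2\hat P(S)+\eta$ and $\hat P(S)\le2P(S)+\eta$, where

$$
\eta=C\,\frac{D\log(em/D)+\log(J/\delta)}m.
$$

**Fact 2 ([13, Section 2]).** Let $\mathcal C$ have VC dimension at most $D$ and contain a $P$-null set. Suppose a fixed rule maps $Z\sim P^m$ to a set $S(Z)\in\mathcal C$ disjoint from $Z$.

(a) For every fixed set $R$, we have $\mathbb E\,P(S(Z)\cap R)\lesssim\frac Dm\log\big(e+\frac{mP(R)}D\big)$.

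(b) For independent samples $Z,Z'$, we have $\mathbb E\,P(S(Z)\cap S(Z'))\lesssim D/m$.

**Fact 3 ([17, 18]).** The group $\mathrm{EL}_3(\mathbb F_2[T])$ generated by elementary matrices is finitely generated and has property (T). Its finite quotients therefore have a uniform spectral gap with respect to a fixed generating set. Taking a power of the lazy walk gives a finite symmetric multiset $\Sigma$ whose Cayley graph, in every finite quotient, has second normalized eigenvalue at most $1/4$.
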